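\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kk}{\mathsf k}

\title{Hamilton--Jacobi Q-Learning under Realizability by Smooth Linear Features: A Threshold in the Sampling Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online Q-learning for unknown nonlinear systems, deterministic or diffusive, that are sampled at interval $h$ and whose controls obey a Euclidean rate limit. We assume that the optimal semi-discrete Q-function is a linear combination of $d$ known smooth features, with bounded coefficients, rewards and feature derivatives. No simulator, Bellman completeness, coverage or ellipticity is assumed. We give a model-free algorithm whose regret over $K$ episodes is $\widetilde O(d^{5/2}\sqrt K+d^3hK)$ in every state and action dimension. We also show that, with noisy rewards, large $d$ and $h\le 1/d$, every algorithm has worst-case regret $\Omega(\sqrt K+hK/d)$ for $K\le\exp(c\,d^{1/43})$. In this range the minimax regret is therefore $\sqrt K+hK$, up to factors polynomial in $d$ and $\log K$. Regret is measured against the best controller with the same sampling interval, so the term $hK$ is a cost of learning and not of discretization. Thus the exponential barrier known for linearly realizable Q-functions is confined to accuracies of order $h$, and faster sampling removes it. The guarantees are statistical: the algorithm takes time exponential in $d$.
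\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that controls a physical process must choose how often to sample it. Short sampling intervals are usually considered harmful to Q-learning, because the number of decision stages grows while the effect of each action vanishes~\cite{Baird,Tallec}. Kim, Shin and Yang~\cite{KSY}, building on~\cite{KY}, address the second difficulty by bounding the rate of change of the control. The Q-function then solves a Hamilton--Jacobi--Bellman (HJB) equation, and the optimal action moves along its normalized action gradient. They prove convergence for a semi-discrete iteration that updates every state-action pair at once, and they test a version with function approximation and exploration numerically. The dependence on the rate bound is studied in~\cite{CK}. These works leave open whether good control can be learned from a moderate number of trajectories as soon as the approximator can represent the optimal Q-function.

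In discrete time, this hypothesis, called \emph{realizability}, is insufficient even for linear approximators. Exponentially many samples can be necessary~\cite{WAS,WWK}, and this remains true with deterministic transitions, a simulator and polynomially many actions~\cite{WSG}. Polynomial bounds have required more. Examples are exact noise-free deterministic data~\cite{WV}, closure of the function class under the Bellman operator~\cite{Zanette}, and global linearity of both optimal value functions~\cite{Du}. The closest result to ours is TensorPlan~\cite{TP,WSG}. It needs only a linear optimal state-value function, or a linear optimal Q-function and deterministic transitions. However, it uses a simulator, and its cost is exponential in the number of actions.

Finite-sample guarantees in continuous time also rely on further structure. This includes a known model class for the dynamics~\cite{Zhao}, ellipticity together with suitable off-policy data~\cite{Mou}, and stability of Galerkin systems formed from a batch of data~\cite{Yao}. Logarithmic regret, uniform in the time step, is proved in~\cite{BHX} under stability conditions on the problem and on the fitted critics. To our knowledge, no earlier result obtains polynomial online regret from realizability by smooth features alone.

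In this work, we determine what such realizability achieves in the semi-discrete model of~\cite{KSY}, allowing also for diffusion. Suppose that the optimal Q-function is linear in $d$ smooth features, under the normalization of Assumptions~\ref{ass:reg}--\ref{ass:real}. Theorem~\ref{thm:upper} gives a model-free algorithm with regret
\[
\widetilde O\big(d^{5/2}\sqrt K+d^3hK\big)
\]
over $K$ episodes. The bound does not involve the state or action dimension, and it tolerates a small Bellman residual. Theorem~\ref{thm:lower} gives the lower bound $\Omega(\sqrt K+hK/d)$ for noisy rewards, large $d$, $h\le1/d$ and $K\le\exp(c\,d^{1/43})$. Hence average regret $\varepsilon$ is attainable in $\widetilde O(d^5/\varepsilon^2)$ episodes when $h$ is below $\varepsilon/d^3$, up to logarithms. In the worst case it takes more than $\exp(c\,d^{1/43})$ episodes when $Cd\varepsilon\le h\le 1/d$. In this sense, faster sampling makes Q-learning easier.

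The upper bound uses the form of the HJB equation. For a linear approximator, its residual is $u+|w|$, where $u$ is an unknown affine function of the parameter and $w$ is a known linear one. Multiplying by $u-|w|$ gives a quadratic polynomial, whatever the action dimension. Multiplying residuals to obtain a polynomial is the idea of TensorPlan~\cite{TP}, which estimates the factors by revisiting states. We show that the polynomial need not be estimated at all. It only certifies that certain weights exist, and with these weights a single trajectory tests all candidate parameters at once. The lower bound follows~\cite{WAS,WSG} in hiding a parameter behind geometrically decaying values. The task here is to produce this decay from the $O(h^2)$ curvature term that the normalized gradient step ignores.

Section~\ref{sec:model} describes the model and the learning problem. Section~\ref{sec:alg} constructs the algorithm and bounds its regret. Section~\ref{sec:lower} presents the lower bound and discusses the scope of both results. Appendix~\ref{app:game} constructs a game used in the lower bound, and the remaining proofs are in Appendix~\ref{app:pf}.

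\section{Semi-Discrete HJB Equations with Linear Features}\label{sec:model}

Consider the system
\begin{equation}\label{sys}
\mathrm dx(t)=f(x(t),a(t))\dd t+\sigma(x(t),a(t))\dd W(t),
\end{equation}
with state $x\in\R^n$, action $a\in\R^m$ and reward function $r$. The matrix $\sigma$ may be degenerate or zero. We choose the units of time and action so that the discount rate and the rate limit both equal one. We write $z=(x,a)$, use $|\cdot|$ for Euclidean and operator norms, and set
\[
\cL\psi:=\nabla_x\psi\cdot f+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2\psi).
\]
The letters $c$ and $C$ denote positive absolute constants.

\subsection{Dynamic Programming}

The continuous-time Q-function $Q(z)$ is the supremum of $\E\int_0^\infty e^{-t}r(z(t))\dd t$ over adapted controls with $z(0)=z$ and $|\dot a|\le1$. It is a viscosity solution of
\begin{equation}\label{HJB}
Q-\cL Q-|\nabla_aQ|-r=0;
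\end{equation}
see~\cite[Appendix A]{KSY} for $\sigma=0$ and~\cite[Section 4.3]{Pham} for diffusions.

Fix $0<h\le1/2$ and put $\beta:=1-h$. In the semi-discrete model, the action $a_j$ is held for a time $h$, during which~\eqref{sys} moves the state from $x_j$ to $x_{j+1}$. The controller then sets $a_{j+1}=a_j+hb_j$ with $|b_j|\le1$. The return is $h\sum_j\beta^jr(z_j)$. The optimal semi-discrete Q-function $Q^h$ is the unique bounded fixed point of the $\beta$-contraction
\begin{equation}\label{semi}
(\cT\psi)(x,a):=hr(x,a)+\beta\,\E\max_{|b|\le1}\psi(x(h),a+hb),
\end{equation}
where $x(\cdot)$ starts at $x$ with the action frozen at $a$. For $\sigma=0$, this is the semi-discrete HJB equation of~\cite{KSY}.\footnote{The stochastic variant in~\cite[Appendix C]{KSY} places the maximum outside the expectation. We use the stronger benchmark, which sees $x_{j+1}$ before choosing $a_{j+1}$.}

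\subsection{The Learning Problem}

The learner knows a feature map $\phi:\R^{n+m}\to\R^d$, but not $f$, $\sigma$ or $r$. Let $Q_\theta:=\theta\cdot\phi$. There are $K$ episodes of $J:=\lceil(3+\log K)/h\rceil$ steps each, so that $\beta^J\le1/K$. The initial pair $z_0^k$ of episode $k$ may be chosen adversarially, based on the earlier episodes. In particular, an episode may start where the previous one ended. At step $j$, the learner observes $x_{j+1}$ and
\[
r_j=r(z_j)+\varsigma\,h^{-1/2}\omega_j,
\]
where $\varsigma\in[0,1]$ and the $\omega_j$ are fresh standard Gaussian variables. This is the white-noise scaling, under which faster sampling does not average the noise away. The regret is
\[
\Reg(K):=\E\sum_{k=1}^K\Big[Q^h(z_0^k)-h\sum_{j<J}\beta^jr(z_j^k)\Big].
\]

Quantitative bounds are needed only where the system can go. Let $Z_0\subset Z$ be sets such that the initial pairs lie in $Z_0$ and, from every $(x,a)\in Z_0$, almost surely $(x(t),a)\in Z$ for $0\le t\le h$ and $(x(h),a+hb)\in Z_0$ for all $|b|\le1$. One may always take $Z_0=Z=\R^{n+m}$.

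\begin{assumption}\label{ass:reg}
The functions $f$, $\sigma$ and $r$ are bounded and Lipschitz continuous, and $\phi$ is bounded with bounded continuous derivatives up to order three. Moreover, $|r|\le1$ on $Z_0$, and for all $|\theta|\le1$,
\begin{equation}\label{bounds}
|Q_\theta|,\quad|\nabla_aQ_\theta|,\quad|\cL Q_\theta|,\quad|\sigma^\top\nabla_xQ_\theta|,\quad|\nabla_a^2Q_\theta|,\quad|\cL\nabla_aQ_\theta|\ \le\ 1\qquad\text{on }Z.
\end{equation}
\end{assumption}

The first sentence is qualitative, and its constants do not enter Theorem~\ref{thm:upper}. If the other bounds hold with $B\ge1$ in place of $1$, one divides $r$ and $\phi$ by $B$ and multiplies the resulting regret bound by $B$.

\begin{assumption}\label{ass:real}
There is an unknown $\theta^\star$ with $|\theta^\star|\le1$ such that $|\cT Q_{\theta^\star}-Q_{\theta^\star}|\le h\zeta$ on $Z_0$.
\end{assumption}

For $\zeta=0$, this says exactly that $Q^h=Q_{\theta^\star}$ on $Z_0$. Nothing is assumed about $\cT Q_\theta$ for other $\theta$. Since $\cT$ is also a contraction for the supremum over $Z_0$,
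\begin{equation}\label{close}
|Q^h|\le1,\qquad|Q^h-Q_{\theta^\star}|\le\zeta\qquad\text{on }Z_0.
\end{equation}

\section{Hamilton--Jacobi Exponential Weights}\label{sec:alg}

\subsection{Temporal Differences}

Let $\cF_j$ be the information available when $z_j$ is reached, before $r_j$ is observed. Our algorithm uses $\cF_j$-measurable rates $b_j$. Define
\begin{align*}
w_j(\theta)&:=\nabla_aQ_\theta(z_j),\qquad\Delta_j(\theta):=|w_j(\theta)|-b_j\cdot w_j(\theta),\\
\delta_j(\theta)&:=hr_j+\beta Q_\theta(z_{j+1})-Q_\theta(z_j)+h\Delta_j(\theta).
\end{align*}
When $b_j$ is the normalized gradient of $Q_\theta$, we have $\Delta_j(\theta)=0$, and $\delta_j(\theta)$ is the temporal difference used in~\cite{KSY}. For other $\theta$, the last term corrects for the rate actually applied.

\begin{proposition}\label{prop:td}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:real} hold and that each $b_j$ is $\cF_j$-measurable.
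\begin{enumerate}
\item[(i)] We have $\E[\delta_j(\theta)\mid\cF_j]=h\rho_j(\theta)$, where $\rho_j(\theta)=c_j\cdot(1,\theta)+|w_j(\theta)|$ for an $\cF_j$-measurable vector $c_j\in\R^{d+1}$ with $|c_j|\le5$.
\item[(ii)] For $|\theta|\le1$, we have $|\delta_j(\theta)-X_j|\le6h$ for a martingale difference $X_j$ with $\E[e^{tX_j}\mid\cF_j]\le e^{t^2h}$ for all $t\in\R$.
\item[(iii)] We have $\E\big[h\sum_{j<J}\beta^j|\rho_j(\theta^\star)|\bigm|\cF_0\big]\le\zeta+10h$.
\end{enumerate}
\end{proposition}

Part (iii) plays the role of~\cite[Proposition 4]{KSY}. It shows that $\sum_j\beta^jg_j\delta_j(\theta^\star)$ has nearly zero mean for all bounded $\cF_j$-measurable weights $g_j$. Martingale tests of this type are used for policy evaluation in~\cite{JZ}. We now choose weights that make the tests detect poor control.

\subsection{Test Weights}

Let $\Theta$ be a $1/K$-net of the unit ball of $\R^d$, contained in the ball, with at most $(3K)^d$ points. Put
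\[
v_1(\theta):=(1,\theta),\quad v_2:=v_1\otimes v_1,\quad\lambda:=(6dK)^{-12},\quad\kappa_i:=4(d+1)^i\log(1+4/\lambda)\quad(i=1,2).
\]
For a probability measure $\nu$ on $\Theta$, let $\E_\nu$ denote the average over $\theta\sim\nu$, and set
\[
\kk_i(\theta',\theta):=v_i(\theta')^\top\big(\lambda I+\E_\nu v_iv_i^\top\big)^{-1}v_i(\theta).
\]
We call $\nu$ \emph{regular} if $\kk_i(\theta,\theta)\le\kappa_i$ on its support for $i=1,2$. The next lemma applies the outlier removal idea of Dunagan and Vempala~\cite{DV} repeatedly.

\begin{lemma}\label{lem:cells}
Let $\mu$ be a probability measure on $\Theta$ and let $0<\alpha<1$. There are at most $1+\log_2(1/\alpha)$ disjoint sets, called cells, whose union has mass at least $1-\alpha$, such that every cell $A$ has $\mu(A)\ge\alpha/2$ and $\mu(\cdot\mid A)$ is regular.
\end{lemma}

The following proposition is the main step.

\begin{proposition}\label{prop:key}
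Let $\nu$ be regular with support $A$, let $\hat\theta\in A$, and let $w:\R^d\to\R^m$ be linear with norm at most one. Set
\begin{equation}\label{control}
b:=\begin{cases}w(\hat\theta)/|w(\hat\theta)|&\text{if }|w(\hat\theta)|>\frac14\E_\nu|w|,\\0&\text{otherwise,}\end{cases}
\end{equation}
and let $\Delta:=|w|-b\cdot w$ and $\Lambda(\theta):=25\kappa_1(1+|\kk_2(\hat\theta,\theta)|)$. There is $g:A\to\R$ with $|g|\le\Lambda$ such that
\begin{equation}\label{cert}
2(\Delta-\rho)(\hat\theta)-\E_\nu[\Delta-\rho]\le\E_\nu[g\rho]+2/K
\end{equation}
for every function $\rho=p\cdot v_1+|w|$ with $p\in\R^{d+1}$, $|p|\le5$.
\end{proposition}

One function $g$ works for all $p$. It can therefore be computed from the features at the current pair, with no knowledge of the dynamics or the reward. The admissible $g$ form a compact convex set, and we take its element of least Euclidean norm.

\subsection{The Algorithm and Its Regret}

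Regularity gives $\Lambda\le\Lambda_\infty:=50\kappa_1\kappa_2$ on $A$ and $(\E_\nu\Lambda^2)^{1/2}\le\Lambda_2:=50\kappa_1\sqrt{\kappa_2}$; see~\eqref{kernel}. Set
\[
\eta:=\Lambda_2^{-1}\sqrt{d/K},\qquad\alpha:=4\eta\Lambda_\infty=4\sqrt{d\kappa_2/K},\qquad\ell:=\log(6dK).
\]
If $\alpha\ge1$, no cells are formed. Algorithm~\ref{alg} favors parameters that predict a high value, as in feel-good Thompson sampling~\cite{Zhang}, and penalizes those that fail the tests. Obtaining the estimator from a minimax problem is in the spirit of exploration by optimization~\cite{LS}.

\begin{algorithm}[t]
\caption{Hamilton--Jacobi exponential weights}\label{alg}
\begin{algorithmic}
\STATE Let $\mu_1$ be uniform on $\Theta$;
\FOR{$k=1$ {\bfseries to} $K$}
\STATE Observe $z_0$, form the cells of $\mu_k$ by Lemma~\ref{lem:cells}, and draw $\hat\theta\sim\mu_k$;
\IF{$\hat\theta$ lies in a cell $A$}
\STATE Set $\nu:=\mu_k(\cdot\mid A)$;
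\FOR{$j=0$ {\bfseries to} $J-1$}
\STATE Obtain $b_j$ and $g_j$ from Proposition~\ref{prop:key} with $w=w_j$;
\STATE Hold $a_j$, observe $r_j$ and $x_{j+1}$, and set $a_{j+1}:=a_j+hb_j$;
\ENDFOR
\STATE Set $Y:=\sum_{j<J}\beta^jg_j\delta_j$ on $A$, $Y:=0$ off $A$, and $G_k(\theta):=Q_\theta(z_0)-Y(\theta)/\mu_k(A)$;
\ELSE
\STATE Use $b_j=0$ throughout the episode, and set $G_k(\theta):=Q_\theta(z_0)$;
\ENDIF
\STATE Set $\mu_{k+1}(\theta)\propto\mu_k(\theta)\exp(\eta G_k(\theta))$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:real} hold. For all $n,m,d,K\ge1$, $0<h\le1/2$ and $\varsigma\in[0,1]$, Algorithm~\ref{alg} satisfies
\[
\Reg(K)\le C(d\ell)^{5/2}\sqrt K+Cd^3\ell^2(h+\zeta)K.
\]
\end{theorem}

The algorithm does not need to know $\zeta$ or $\varsigma$. Allowing $\zeta>0$ also covers the case in which the realizable function is the continuous-time one.

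\begin{cor}\label{cor:cont}
Suppose that Assumption~\ref{ass:reg} holds with $Z_0=Z=\R^{n+m}$ and that $Q=Q_{\theta^\star}$ for some $|\theta^\star|\le1$. Then the sampled controls of Algorithm~\ref{alg} satisfy
\[
\E\sum_{k=1}^K\Big[Q(z_0^k)-\int_0^{Jh}e^{-t}r(z^k(t))\dd t\Big]\le C(d\ell)^{5/2}\sqrt K+C'd^3\ell^2\sqrt h\,K,
\]
where $C'$ depends on $f,\sigma,r,\phi$ but not on $h$ or $K$.
\end{cor}

\section{The Role of the Sampling Interval}\label{sec:lower}

When $\zeta=0$, the features represent $Q^h$ exactly, and the benchmark in Theorem~\ref{thm:upper} uses the same sampling interval as the learner. One might then expect a better algorithm to avoid the term $hK$. This is impossible for any number of episodes polynomial in $d$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $0<h\le1/d$, $1\le K\le\exp(c\,d^{1/43})$ and $\varsigma=1$. There are a deterministic system with $m=1$ and $n\le1+1/h$, a feature map, a fixed initial pair and a finite family of rewards, all satisfying Assumptions~\ref{ass:reg} and~\ref{ass:real} with $\zeta=0$, such that every learner has
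\[
\Reg(K)\ge c\big(\sqrt K+hK/d\big)
\]
for some reward in the family. This holds even if the learner knows the system and the family.
\end{theorem}

In the range of Theorem~\ref{thm:lower}, the minimax regret is thus $\sqrt K+hK$ up to factors polynomial in $d$ and $\log K$. Substituting into the two theorems gives the following threshold.

\begin{cor}\label{cor:threshold}
Let $d\ge d_0$, $0<\varepsilon<1/2$ and $\varsigma=1$, and consider all problems satisfying Assumptions~\ref{ass:reg} and~\ref{ass:real} with $\zeta=0$.
\begin{enumerate}
\item[(i)] If $h\le c\,\varepsilon d^{-3}\log^{-2}(d/\varepsilon)$, then Algorithm~\ref{alg} with $K=\lceil Cd^5\varepsilon^{-2}\log^5(d/\varepsilon)\rceil$ guarantees $\Reg(K)\le\varepsilon K$.
\item[(ii)] If $Cd\varepsilon\le h\le1/d$, then no learner guarantees $\Reg(K)\le\varepsilon K$ for any $K\le\exp(c\,d^{1/43})$.
\end{enumerate}
\end{cor}

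\subsection{Discussion}

{\bf Where the difficulty lies.}
To first order in $h$, the maximum in~\eqref{semi} contributes $h|\nabla_aQ_\theta|$, which Proposition~\ref{prop:key} handles. The remainder is $O(h^2)$ per step, or $O(h)$ per episode. Theorem~\ref{thm:lower} shows that this remainder can carry a hard exploration problem. The hard instances depend on $h$, but the bounds~\eqref{bounds} that they satisfy do not.

{\bf Smoothness and noise.}
Two variants of the lower bound are proved at the end of Appendix~\ref{app:lower}, in the same range of $d$, $h$ and $K$. If the last two bounds in~\eqref{bounds} are dropped, the worst-case regret is at least $cK/d$, however small $h$ is. For noise-free rewards, the bound $chK/d$ persists once a residual $\zeta\le\exp(-c\,d^{1/43})$ is allowed.

{\bf No actor.}
The control law~\eqref{control} is the normalized gradient rule of~\cite{KSY} with a dead zone, and involves no search over actions. It resembles the smoothing proposed in~\cite[Section 4.2]{KSY}. Here the dead zone has a statistical purpose: it makes the estimate behind~\eqref{cert} linear in the residual, which gives the rate $\sqrt K$.

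{\bf Limitations.}
Algorithm~\ref{alg} stores a weight for every point of $\Theta$, so its running time is exponential in $d$. Related discrete-time problems are computationally hard~\cite{Kane}. Our results concern fixed smooth features and say nothing about training hidden layers. The powers of $d$ in the two theorems do not match.

\section{Conclusions}

Under a Euclidean rate limit, realizability by smooth linear features suffices for online learning with polynomially many episodes, down to an accuracy proportional to the sampling interval. Up to powers of $d$ and logarithms, no better accuracy is possible in the worst case. The HJB equation for Q-functions therefore has a statistical benefit in addition to removing the actor. It remains to find the exact dependence on $d$, and conditions under which the weight update can be implemented efficiently.

\appendix

\section{A Game with Polynomial Scores}\label{app:game}

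Fix integers $N,M\ge1$ and a hidden vector $\tau\in\{\pm1\}^N$. The game has $H$ stages, and in each stage the player makes $M$ moves $b\in[-1,1]$. Stage $i$ has a function $\psi_i(b;\tau)$, which depends on the moves of the earlier stages. The \emph{score} starts at $F_0=1/2$ and evolves by
\[
F_i(\tau)=F_{i-1}(\tau)+\operatorname{avg}\psi_i(b;\tau),
\]
where the average is over the moves of stage $i$. Degrees in $\tau$ refer to the multilinear expansion on $\{\pm1\}^N$.

\begin{lemma}\label{lem:game}
There is such a game with $H=15N(N+1)+1$ and the following properties.
\begin{enumerate}
\item[(a)] Each $\psi_i$ is a polynomial in $b$, $\tau$ and the earlier moves, of degree at most $2$ in $b$ and at most $43$ in $\tau$. The score $F_H$ vanishes identically. For moves in $[-1,1]$, we have $|\psi_i|\le1$, $|F_i|\le1$ and $|\psi_H|\le2^{-N}$.
\item[(b)] The moves determine $14N$ vectors $\xi\in[-1,1]^N$, called guesses. Call $\tau$ typical for the play if $|\xi\cdot\tau|\le N/8$ for every guess. For each $i<H$, there is a number $\pi_i$, determined by the moves before stage $i$, such that $\max_{|b|\le1}\psi_i(b;\tau)=-\pi_i$ for all typical $\tau$.
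\item[(c)] For typical $\tau$, we have $\sum_i\big(\max_{|b|\le1}\psi_i-\operatorname{avg}\psi_i\big)\ge1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three operations. In each of them, $F$ is the score when the operation begins.

\emph{Substitution.} Suppose that $G(\xi;\tau)$ is affine in each coordinate of $\xi\in[-1,1]^N$, that $G(\tau;\tau)=F(\tau)$, and that $\tau_l\,\partial_{\xi_l}G\ge0$ for every $l$. Use $N$ stages, the $l$th having
\[
\psi(b;\tau)=(b-\tau_l)\,\partial_{\xi_l}G(\xi_1,\dots,\xi_{l-1},\tau_l,\dots,\tau_N;\tau),
\]
where $\xi_l$ denotes the average move of the $l$th stage. The sign condition gives $\max_b\psi=0$. After $l$ stages the score is $G(\xi_1,\dots,\xi_l,\tau_{l+1},\dots,\tau_N;\tau)$, so it ends at $G(\xi;\tau)$.

\emph{Shrinking.} Suppose that $F\ge0$. First substitute with $G=F(\tau)(1+s)/2$, where $s=\xi\cdot\tau/N$. The resulting $\xi$ is a guess. Then use one stage with
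\[
\psi(b;\tau)=-F(\tau)\,\frac{1+s}2\,v^2,\qquad v:=\frac{8s-b}9\in[-1,1].
\]
If $|s|\le1/8$, then $\max_b\psi=0$, attained at $b=8s$. The score is now $F(\tau)P(s)$, where $P(s)=\frac{1+s}2\operatorname{avg}(1-v^2)$ is a cubic polynomial. Since $1+s\le\frac98(1+v)$ and $(1+v)(1-v^2)\le\frac{32}{27}$, we have
\begin{equation}\label{cubic}
0\le P\le\tfrac23,\qquad|P'|\le\tfrac12+\tfrac{16}9\le\tfrac52\qquad\text{on }[-1,1].
\end{equation}

\emph{Payment.} Use one stage with $\psi=-\pi$, where $\pi$ depends on neither $b$ nor $\tau$.

The game has $N$ rounds. A round begins with a score $q(1+\xi^0\cdot\tau/N)/2$, where $\xi^0\in[-1,1]^N$. Initially $q=1$ and $\xi^0=0$. Shrink $14$ times. The resulting score $F$ has degree at most $43$ and values in $[0,q]$. Flipping one coordinate of $\tau$ changes each correlation $s$ by at most $2/N$. By~\eqref{cubic}, it changes $F$ by at most
\[
q\cdot\frac2N\Big(\frac12+14\cdot\frac52\Big)\Big(\frac23\Big)^{13}\le\frac q{2N}.
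\]
The multilinear extension $\widetilde F$ therefore satisfies $0\le\widetilde F\le q$ and $|\partial_l\widetilde F|\le q/(4N)$ on $[-1,1]^N$. Hence we may substitute with
\[
G(\xi;\tau)=\widetilde F(\xi)+\frac q4\Big(\frac{\xi\cdot\tau}N-1\Big).
\]
Then pay $\pi=\widetilde F(\xi)-q/2$, which depends only on the moves. The score becomes $\frac q2(1+\xi\cdot\tau/N)/2$. This has the initial form with $q$ halved, and the round has used $15(N+1)$ stages.

After $N$ rounds the score lies in $[0,2^{-N}]$, and we finish with $\psi_H=-F_{H-1}(\tau)$. Properties (a) and (b) follow from the formulas above, with $\pi_i=0$ outside the payment stages. For (c), every summand is nonnegative. The first substitution has $\max_b\psi=0$ and lowers the score from $1/2$ to $(1+s)/4$. It thus contributes $(1-s)/4\ge7/32$ when $\tau$ is typical.
\end{proof}

\section{Proofs}\label{app:pf}

\subsection{Proposition~\ref{prop:td}}

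\begin{proof}
By It\^o's formula on the $j$th sampling interval,
\[
\delta_j(\theta)=hr(z_j)-hQ_\theta(z_{j+1})+\big[Q_\theta(z_{j+1})-Q_\theta(x_{j+1},a_j)\big]+\int\cL Q_\theta\dd t+h\Delta_j(\theta)+X_j,
\]
where $X_j=\varsigma\sqrt h\,\omega_j+\int\nabla_xQ_\theta^\top\sigma\dd W$. For $|\theta|\le1$, the first four terms are each at most $h$ in absolute value, and $0\le\Delta_j\le2$. The stochastic integral has quadratic variation at most $h$ and is independent of $\omega_j$. This proves (ii).

Now take the conditional expectation and divide by $h$. We obtain $r(z_j)+|w_j(\theta)|$ plus four linear functions of $\theta$, one of which is $-b_j\cdot w_j(\theta)$. Each has norm at most one, which proves (i).

For (iii), evaluate everything at $\theta^\star$. Put $w':=\nabla_aQ_{\theta^\star}(x_{j+1},a_j)$ and
\[
U:=\max_{|b|\le1}Q_{\theta^\star}(x_{j+1},a_j+hb)-Q_{\theta^\star}(z_{j+1})\in[0,2h].
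\]
Assumption~\ref{ass:real} gives $|h\rho_j-h\Delta_j+\beta\E[U\mid\cF_j]|\le h\zeta$. By~\eqref{bounds},
\[
\big|U-h(|w'|-b_j\cdot w')\big|\le h^2,\qquad|w'-w_{j+1}|\le h,\qquad\big|\E[w'\mid\cF_j]-w_j\big|\le h.
\]
Let $D_j:=\E[|w_{j+1}|\mid\cF_j]-|w_j|$. Since $(1-\beta)U\le2h^2$, these estimates give $|\rho_j+D_j|\le\zeta+5h$. Jensen's inequality gives $D_j\ge-2h$, so $|\rho_j|\le D_j+\zeta+9h$. Finally, the numbers $e_j:=\E[|w_j|\mid\cF_0]$ lie in $[0,1]$, and
\[
\E\Big[\sum_{j<J}\beta^jD_j\Bigm|\cF_0\Big]=\beta^{J-1}e_J-e_0+\sum_{j=1}^{J-1}(\beta^{j-1}-\beta^j)e_j\le1.
\]
Together with $h\sum_j\beta^j\le1$, this proves (iii).
\end{proof}

\subsection{Lemma~\ref{lem:cells}}

\begin{proof}
Let $S$ be the set of points not yet assigned to a cell. Suppose that $\mu(S)>\alpha$, and put $\mu':=\mu(\cdot\mid S)$. For $A\subset S$, let
\[
M_i(A):=\lambda I+\sum_{\theta\in A}\mu'(\theta)v_i(\theta)v_i(\theta)^\top.
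\]
Start from $A=S$. As long as some $\theta\in A$ and $i\in\{1,2\}$ satisfy $v_i(\theta)^\top M_i(A)^{-1}v_i(\theta)>\kappa_i$, delete $\theta$ and charge it to $i$. By the matrix determinant lemma, this lowers $\log\det M_i$ by at least $\mu'(\theta)\kappa_i$. No deletion increases either determinant.

Since $\lambda I\preceq M_i\preceq(\lambda+4)I$, the total decrease of $\log\det M_i$ is at most $(d+1)^i\log(1+4/\lambda)=\kappa_i/4$. Each index is therefore charged $\mu'$-mass at most $1/4$, and the final set has $\mu'(A)\ge1/2$. For $\nu=\mu(\cdot\mid A)$ we have $\lambda I+\E_\nu v_iv_i^\top\succeq M_i(A)$, so $\nu$ is regular. Declare $A$ a cell and repeat. Each cell has mass at least $\alpha/2$ and at least halves the unassigned mass.
\end{proof}

\subsection{Proposition~\ref{prop:key}}

\begin{proof}
Let $\Sigma_i:=\lambda I+\E_\nu v_iv_i^\top$. By regularity, the Cauchy--Schwarz inequality and $\E_\nu v_iv_i^\top\preceq\Sigma_i$, all $\theta,\theta'\in A$ satisfy
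\begin{equation}\label{kernel}
|\kk_i(\theta',\theta)|\le\kappa_i,\qquad\E_\nu\kk_i(\theta',\cdot)^2\le\kappa_i.
\end{equation}
For a function $P=p\cdot v_i$, we have $\E_\nu[\kk_i(\theta',\cdot)P]=P(\theta')-\lambda v_i(\theta')^\top\Sigma_i^{-1}p$. The last term is at most $\sqrt{\lambda\kappa_i}\,|p|$ in absolute value. Since $\log(1+t)\le\sqrt t$, we have $\sqrt{\lambda\kappa_i}\le6d\lambda^{1/4}=6d(6dK)^{-3}$. Consequently,
\begin{equation}\label{repro}
|P(\theta')|\le\E_\nu\big[|\kk_i(\theta',\cdot)|\,|P|\big]+K^{-2}\qquad\text{if }\theta'\in A\text{ and }|p|\le26d.
\end{equation}

Fix $\rho=u+|w|$, where $u=p\cdot v_1$ and $|p|\le5$. Put
\[
\bar w:=\E_\nu|w|,\qquad\bar\rho:=\E_\nu\big[(1+|\kk_2(\hat\theta,\cdot)|)\,|\rho|\big].
\]
We claim that
\begin{equation}\label{claim}
(\Delta-\rho)(\hat\theta)\le\tfrac12\E_\nu\Delta+12\kappa_1\bar\rho+1/K.
\end{equation}
Let $s:=-\rho(\hat\theta)$ and $y:=-u(\hat\theta)=s+|w(\hat\theta)|$. In both cases of~\eqref{control}, we have $\Delta(\hat\theta)\le\frac12\E_\nu\Delta$. So~\eqref{claim} holds if $s\le\max\{\bar\rho,1/K\}$. It also holds if $b=0$ and $y\le\bar w/2$, because then its left side is $y$ and $\E_\nu\Delta=\bar w$. In all remaining cases,
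\[
y\ge s>\max\{\bar\rho,1/K\},\qquad y\ge\bar w/4,
\]
and it suffices to prove that $s\le12\kappa_1\bar\rho+1/K$.

Apply~\eqref{repro} with $i=1$ to $u$, and to $e\cdot w$ for every unit vector $e$. On $A$, this gives
\[
|u|\le\kappa_1(\bar w+\bar\rho)+K^{-2}\le6\kappa_1y,\qquad|w|\le\kappa_1\bar w+K^{-2}\le6\kappa_1y.
\]
Now consider
\[
P:=u^2-|w|^2=\rho\,(u-|w|).
\]
This is a linear function of $v_2$. Its coefficient vector has norm at most $25+\sqrt d\le26d$, because the matrix of the quadratic form $|w|^2$ has Frobenius norm at most $\sqrt d$. We have $|P|\le12\kappa_1y|\rho|$ on $A$, while $P(\hat\theta)=s(y+|w(\hat\theta)|)\ge sy$. By~\eqref{repro} with $i=2$,
\[
sy\le12\kappa_1y\bar\rho+K^{-2}.
\]
Dividing by $y>1/K$ proves~\eqref{claim}.

Double~\eqref{claim} and use $\E_\nu\rho\le\bar\rho$. The left side of~\eqref{cert} is then at most
\[
25\kappa_1\bar\rho+2/K=\max_{|g|\le\Lambda}\E_\nu[g\rho]+2/K.
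\]
The difference of the two sides of~\eqref{cert} is affine in $g$ for fixed $p$, and affine in $p$ for fixed $g$. Both variables range over compact convex sets. By the minimax theorem, a single $g$ works for all $p$.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}

\begin{proof}
We have $\kappa_i\le Cd^i\ell$, so $\Lambda_2\le Cd^2\ell^{3/2}$ and $\Lambda_\infty\le Cd^3\ell^2$. The regret of an episode is at most $2$. If $\alpha\ge1$, then $\Reg(K)\le2\alpha K=8\sqrt{d\kappa_2K}$, and we are done. Assume that $\alpha<1$.

In Steps 1--3 we fix an episode, drop its index, and condition on the earlier episodes and on $z_0$. The draw $\hat\theta$ is included in $\cF_0$. Let $R:=h\sum_{j<J}\beta^jr_j$, whose mean is the expected return of the episode.

\emph{Step 1: the average gain is at most the return.} For every $\theta$, telescoping gives
\[
\sum_{j<J}\beta^j(h\Delta_j-\delta_j)(\theta)=Q_\theta(z_0)-R-\beta^JQ_\theta(z_J).
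\]
Suppose that $\hat\theta$ lies in a cell $A$. By Proposition~\ref{prop:td}(i), inequality~\eqref{cert} applies to $\rho_j$ with the $\cF_j$-measurable weights $g_j$. Multiply it by $h\beta^j$, sum over $j$, and take expectations. Since $\beta^J\le1/K$,
\[
2Q_{\hat\theta}(z_0)-\E_\nu Q_\theta(z_0)-\E[R\mid\hat\theta]\le\E[\E_\nu Y\mid\hat\theta]+5/K.
\]
Given $\hat\theta\in A$, the law of $\hat\theta$ is $\nu$. Averaging over it yields
\[
\E_\nu Q_\theta(z_0)-\E[\E_\nu Y\mid\hat\theta\in A]\le\E[R\mid\hat\theta\in A]+5/K.
\]
On this event, $\E_\mu G=\E_\mu Q_\theta(z_0)-\E_\nu Y$. We sum over the cells with weights $\mu(A)$. The remaining mass is at most $\alpha$, so
\begin{equation}\label{step1}
\E\,\E_\mu G\le\E R+2\alpha+5/K.
\end{equation}

\emph{Step 2: the true parameter gains the optimal value.} Fix $\theta^\circ\in\Theta$, the same for all episodes, with $|\theta^\circ-\theta^\star|\le1/K$. By Proposition~\ref{prop:td}(i), each $\rho_j$ is $6$-Lipschitz. The term $Y(\theta^\circ)$ vanishes unless $\theta^\circ$ lies in a cell $A$ and $\hat\theta\in A$. The latter event has probability $\mu(A)$, which cancels the denominator in $G$. Hence Proposition~\ref{prop:td}(iii) and~\eqref{close} give
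\begin{equation}\label{step2}
\E G(\theta^\circ)\ge Q^h(z_0)-\zeta-1/K-\Lambda_\infty(\zeta+10h+6/K).
\end{equation}

\emph{Step 3: exponential moments.} Given $\hat\theta$, put $\Gamma(\theta):=1+\Lambda(\theta)/\mu(A)$ if $\theta$ and $\hat\theta$ lie in the same cell $A$, and $\Gamma(\theta):=1$ otherwise. In the first case, Proposition~\ref{prop:td}(ii) shows that $Y(\theta)/\Lambda(\theta)$ is within $6$ of a random variable $X$ with $\E[e^{tX}\mid\hat\theta]\le e^{t^2}$ for all $t$. Thus $V:=G(\theta)/\Gamma(\theta)$ satisfies $\E[V^2e^{|V|}\mid\hat\theta]\le C$ in both cases. Moreover, $\eta\Gamma\le\eta+2\eta\Lambda_\infty/\alpha\le1$. The inequality $e^t\le1+t+t^2e^{|t|}$ now gives
\[
\E[e^{\eta G(\theta)}\mid\hat\theta]\le1+\eta\E[G(\theta)\mid\hat\theta]+C\eta^2\Gamma(\theta)^2.
\]
Two independent draws from $\mu$ both lie in $A$ with probability $\mu(A)^2$. There are at most $C\ell$ cells, so $\E\,\E_\mu\Gamma^2\le C\ell\Lambda_2^2$. Using $\log t\le t-1$, we obtain
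\begin{equation}\label{step3}
\E\log\E_\mu e^{\eta G}\le\eta\,\E\,\E_\mu G+C\eta^2\ell\Lambda_2^2.
\end{equation}

\emph{Step 4: summation.} The update rule implies that
\[
\sum_{k=1}^K\log\E_{\mu_k}e^{\eta G_k}=\log\E_{\mu_1}e^{\eta\sum_kG_k}\ge\eta\sum_{k=1}^KG_k(\theta^\circ)-d\ell.
\]
Taking expectations and inserting \eqref{step1}--\eqref{step3} yields
\[
\Reg(K)\le\frac{d\ell}\eta+C\eta\ell\Lambda_2^2K+2\alpha K+C\Lambda_\infty+C\Lambda_\infty(h+\zeta)K.
\]
Since $\alpha<1$, we have $\Lambda_\infty=\Lambda_2\sqrt{\kappa_2}\le\Lambda_2\sqrt K$. The first four terms are therefore at most $C\ell\Lambda_2\sqrt{dK}\le C(d\ell)^{5/2}\sqrt K$.
\end{proof}

\subsection{Corollary~\ref{cor:cont}}

\begin{proof}
In this proof, implied constants depend on $f,\sigma,r,\phi$. The function $Q$ is a $C^2$ viscosity solution of~\eqref{HJB}, and hence a classical one. In particular, $\cL Q=Q-|\nabla_aQ|-r$ is Lipschitz. With the action frozen, $\E|x(t)-x|=O(\sqrt h)$ for $t\le h$. Taylor's and It\^o's formulas then give
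\[
\cT Q-Q=h\big(r-Q+\cL Q+|\nabla_aQ|\big)+O(h^{3/2})=O(h^{3/2}).
\]
So Assumption~\ref{ass:real} holds with $\zeta=O(\sqrt h)$, and $|Q-Q^h|=O(\sqrt h)$ by~\eqref{close}. Furthermore, $r$ is Lipschitz and $\sum_j|h\beta^j-\int_{jh}^{(j+1)h}e^{-t}\dd t|=O(h)$. The expected integral return of an episode thus differs from its expected semi-discrete return by $O(\sqrt h)$. The claim follows from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
It suffices to construct one family for each of the two terms. In both families, $\sigma=0$, $m=1$, and every episode starts at $z_0=0$. We specify smooth functions $Q_\tau$, bounded with bounded derivatives, and define
\begin{equation}\label{reward}
r_\tau(x,a):=h^{-1}\Big[Q_\tau(x,a)-\beta\max_{|b|\le1}Q_\tau(x(h),a+hb)\Big].
\end{equation}
Then $r_\tau$ is bounded and Lipschitz, and its optimal semi-discrete Q-function is $Q_\tau$ everywhere. Let $\PP_\tau$ be the law of the whole interaction under $r_\tau$. Changing the mean of one reward observation by $t$ contributes $ht^2/2$ to the Kullback--Leibler divergence. We also use that $\beta^j\ge1/4$ for $j\le1/h$.

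\emph{Step 1: the term $\sqrt K$.} Take $n=1$ and $f=1$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$, with $|\chi'|\le1$. Use the single nonzero feature $\chi(x)\sin a$, and set
\[
Q_\tau:=\tau\vartheta\,\chi(x)\sin a,\qquad\tau=\pm1,\qquad\vartheta:=1/(12\sqrt K).
\]
Then~\eqref{bounds} holds, $|r_\tau|\le3\vartheta$, and $r_\tau=0$ for $x\ge3$. Hence $\mathrm{KL}(\PP_+\|\PP_-)\le72\vartheta^2K=1/2$, and the total variation distance is at most $1/2$.

Since $Q_\tau(z_J)=0$, the regret of an episode equals
\[
\sum_{j<J}\beta^{j+1}\Big[\max_{|b|\le1}Q_\tau(x_{j+1},a_j+hb)-Q_\tau(z_{j+1})\Big].
\]
Let $S_\tau\ge0$ be the sum of these expressions over all episodes. If $(j+1)h\le1$, the brackets for $\tau=\pm1$ add up to $\vartheta$ times the oscillation of the sine on $[a_j-h,a_j+h]\subset[-1,1]$. This is at least $\vartheta h$. Thus $S_++S_-\ge\vartheta K/8$ for all actions, and $\E_+S_++\E_-S_-\ge\vartheta K/16=\sqrt K/192$.

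\emph{Step 2: the values for the term $hK/d$.} Use the game of Lemma~\ref{lem:game} with
\[
N:=\lfloor d^{1/43}\rfloor,\qquad M:=\lfloor1/(hH)\rfloor,\qquad J_0:=MH\le1/h.
\]
For large $d_0$, we have $H\le\sqrt d$ and $M\ge1/(2hH)$, and there are at most $d$ multilinear monomials in $\tau$ of degree at most $43$. With a small absolute constant $c_1\le1/4$, put
\[
\vartheta:=c_1Mh^2/\sqrt d\ \ge\ c_1h/(2d).
\]
The moves are $b_j=(a_{j+1}-a_j)/h$ for $0\le j<J_0$. Move $j$ belongs to stage $i(j):=1+\lfloor j/M\rfloor$. For $0\le j\le J_0$, define
\[
Q^j_\tau(a_0,\dots,a_j):=\vartheta\beta^{-j}\Big(\frac12+\frac1M\sum_{l<j}\psi_{i(l)}(b_l;\tau)\Big).
\]
Then $Q^{J_0}_\tau\equiv0$, and we set $Q^j_\tau:=0$ for $j>J_0$. A quadratic polynomial bounded by $1$ on $[-1,1]$ has first and second derivatives bounded by $4$ there. For admissible actions, Lemma~\ref{lem:game}(a) and $h\le1/M$ therefore give
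\begin{equation}\label{sizes}
|Q^j_\tau|\le8\vartheta,\quad|Q^{j+1}_\tau-Q^j_\tau|\le\frac{12\vartheta}M,\quad|\partial_{a_j}Q^j_\tau|\le\frac{16\vartheta}{Mh},\quad|\partial^2_{a_j}Q^j_\tau|\le\frac{16\vartheta}{Mh^2}.
\end{equation}

\emph{Step 3: the system and the features.} The state $x=(t,y_0,\dots,y_{J_0-1})$ consists of a clock and a record of past actions. Let $\chi_0$ be smooth, supported in $(0,1/2)$, with integral one. Let $\iota$ be smooth and compactly supported, with $\iota(a)=a$ on $[-1,1]$. Set
\[
\dot t=1,\qquad\dot y_j=h^{-1}\chi_0(t/h-j)\,\iota(a).
\]
Since $|a_j|\le jh\le1$, the register $y_j$ acquires the value $a_j$ during the first half of step $j$ and keeps it afterwards. Let $\chi_1:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. For $jh\le t\le(j+1)h$, define
\[
Q_\tau(x,a):=\big(1-\chi_1(t/h-j)\big)Q^j_\tau(y_0,\dots,y_{j-1},a)+\chi_1(t/h-j)\,Q^{j+1}_\tau(y_0,\dots,y_j,a).
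\]
Put $Q_\tau:=Q^0_\tau$ for $t<0$. Finally, multiply by a smooth compactly supported function of $(y,a)$ that equals one near $[-1,1]^{J_0+1}$. This does not change $Q_\tau$ or its derivatives at reachable pairs.

Let $Z_0$ consist of the pairs reachable at sampling times, and $Z$ of those reachable at any time. With the action frozen, $Q_\tau$ and $\partial_aQ_\tau$ are constant during the first half of each step. During the second half, only $\chi_1$ varies. By~\eqref{sizes}, each of $Q_\tau$, $\partial_aQ_\tau$, $\partial_a^2Q_\tau$, $\cL Q_\tau$ and $\cL\partial_aQ_\tau$ is then bounded on $Z$ by $C\vartheta/(Mh^2)$. This is at most $1/\sqrt d$ when $c_1$ is small.

Expand $Q_\tau=\sum_{|S|\le43}\widehat Q_S\,\tau^S$, where $\tau^S=\prod_{l\in S}\tau_l$. Take $\phi:=\sqrt d\,(\widehat Q_S)_S$ and $\theta^\star:=(\tau^S)_S/\sqrt d$, both padded with zeros to length $d$. Then $Q_\tau=\theta^\star\cdot\phi$ and $|\theta^\star|\le1$. For each linear operator $D$ appearing in~\eqref{bounds}, Parseval's identity gives $|D\phi|^2=d\,2^{-N}\sum_\tau|DQ_\tau|^2\le1$ on $Z$. Hence~\eqref{bounds} holds. By~\eqref{reward},
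\begin{equation}\label{rj}
r_\tau(z_j)=-\frac{\vartheta\beta^{-j}}{Mh}\max_{|b|\le1}\psi_{i(j)}(b;\tau)\quad(j<J_0),\qquad r_\tau(z_j)=0\quad(j\ge J_0).
\end{equation}
The factor $\vartheta\beta^{-j}/(Mh)$ is at most one, so both assumptions hold with $\zeta=0$. Since $Q_\tau(z_0)=\vartheta/2$ and $F_H=0$, the regret of an episode is
\begin{equation}\label{gap}
\vartheta\sum_{i=1}^H\Big(\max_{|b|\le1}\psi_i-\operatorname{avg}\psi_i\Big)\ge0.
\end{equation}

\emph{Step 4: the hidden vector is not found.} Let $E_\tau$ be the event that $\tau$ is typical in all $K$ episodes. Define an auxiliary law $\PP'_\tau$ by replacing $\max_b\psi_i$ with $-\pi_i$ in~\eqref{rj} for all $i<H$. Define $\PP_0$ by also setting the mean rewards of the last stage to zero. The law $\PP_0$ does not depend on $\tau$.

By Lemma~\ref{lem:game}(b), the likelihoods under $\PP_\tau$ and $\PP'_\tau$ agree on $E_\tau$, so $\PP_\tau(E_\tau)=\PP'_\tau(E_\tau)$. Also, $\mathrm{KL}(\PP_0\|\PP'_\tau)\le KMh4^{-N}/2$. By Pinsker's inequality, $\PP'_\tau(E_\tau)\ge\PP_0(E_\tau)-\sqrt K\,2^{-N}$. For a fixed guess and uniform $\tau$, Hoeffding's inequality bounds the probability of $|\xi\cdot\tau|>N/8$ by $2e^{-N/128}$. Therefore,
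\[
2^{-N}\sum_\tau\PP_\tau(E_\tau)\ge1-28NKe^{-N/128}-\sqrt K\,2^{-N}\ge\frac12,
\]
provided that $K\le e^{N/256}$ and $d_0$ is large. By~\eqref{gap} and Lemma~\ref{lem:game}(c), some $\tau$ has
\[
\Reg(K)\ge\vartheta K/10\ge c_1hK/(20d).\qedhere
\]
\end{proof}

\noindent{\bf The two variants in Section~\ref{sec:lower}.}
Suppose first that the bounds on $\nabla_a^2Q_\theta$ and $\cL\nabla_aQ_\theta$ are dropped. By~\eqref{sizes} and~\eqref{rj}, all remaining quantities are at most $C\vartheta/(Mh)$. We may then take $\vartheta=c_1Mh/\sqrt d\ge c_1/(2d)$, and Step 4 gives regret at least $cK/d$.

For $\varsigma=0$, keep the original $\vartheta$. Multiply $r_\tau$ by a bounded Lipschitz function of the clock that vanishes at the sampling times of the last stage and equals one at all other sampling times. Assumption~\ref{ass:real} then holds with $\zeta=2^{-N}$, and every return changes by at most $\vartheta2^{-N}$. For a fixed random seed of the learner, the interaction coincides with the noise-free reference interaction whenever the latter lies in $E_\tau$. The Hoeffding estimate in Step 4 again gives regret at least $chK/d$.

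\end{document}
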